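# HO-SFL Revisited: A Convergence Proof with One Completed Square and No Bias Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid-Order Split Federated Learning (HO-SFL) trains the server part of a network by backpropagation and the client part by finite differences. Chen, Wu, Wang and Chen proved its non-convex convergence bound through five lemmas on the bias and second moments of the two updates. We give a short, self-contained proof that estimates no bias and contains no separate analysis of the server. The whole update is written as the true gradient plus a centered noise plus a random Taylor remainder. After one square is completed, the remainder enters the descent inequality only through its squared norm. Under the same assumptions and learning-rate condition, this yields the original bound with two of its terms removed.

## 1. Introduction

Backpropagation requires more memory than many edge devices have. HO-SFL (Chen et al., 2026a) therefore confines it to a server, and lets clients estimate their gradients from perturbed forward passes. The main theorem of that paper bounds the average squared gradient norm over $T$ rounds. It gives the rate $\mathcal O(\sqrt{d_c/(PT)})$, where $d_c$ is the client dimension and $P$ is the number of perturbations.

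The original proof follows the usual plan for biased stochastic gradient descent (SGD). It takes expectations in the smoothness inequality, and must then control the mean and the second moment of each update. Two lemmas bound the client bias, before and after aggregation. Two more bound the client second moment, and a fifth treats the server. This suggests a question:

*Can the convergence bound of HO-SFL be proved without estimating the mean or the second moment of its zeroth-order estimator?*

It can, by completing a square before taking expectations. Write the update direction as $G+n+r$, where $G$ is the true gradient, $n$ has mean zero, and $r$ is the Taylor remainder. The identity

$$
-2\langle G,G+r\rangle+\|G+r\|^2=-\|G\|^2+\|r\|^2 \tag{1}
$$

holds for every realization. It removes the need to know the mean of $r$, and the small learning rate absorbs any correlation between $r$ and $n$.

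This paper contributes the following.

- **A shorter proof.** One bound on $\mathbb E\|n\|^2$ and one on $\mathbb E\|r\|^2$, each used once, replace the five lemmas. No earlier convergence or smoothing result is invoked.
- **A smaller bound.** The server variance and one of the two smoothing terms in the original theorem disappear.
- **Fewer requirements.** The argument needs no independence between participating clients, and it tolerates arbitrary bounded errors in the transmitted scalars.

## 2. Related Work

Three lines of work bear on the proof: hybrid-order training, general theories of biased gradients, and pathwise descent inequalities.

### 2.1 Hybrid-Order Distributed Learning

The algorithm and the theorem are due to Chen et al. (2026a), whose proof is the only one of this statement that we know. We keep two of their ingredients: the split of a finite difference into a linear term and a Taylor remainder, and the Gaussian moments of those two terms. Lnu et al. (2026) and Kou et al. (2026) analyze other hybrid-order split protocols. Chen et al. (2026b) study a federated variant and impose regularity directly on the scalar client objective, a viewpoint we also adopt.

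### 2.2 Gaussian Smoothing and Biased SGD

The classical analysis regards a Gaussian finite difference as an unbiased gradient of a smoothed objective, and then transfers the result back to the original objective (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). Dbouk et al. (2026, Appendix H.7) give a recent version. This does not apply directly to HO-SFL, whose clients take differences of a proxy function that changes with the iterate.

Ajalloeian & Stich (2020) give a short general analysis of biased SGD, and their descent lemma is the closest relative of ours. Its inputs are a bias bound and a variance bound for the actual estimator. Applying it to HO-SFL would therefore leave the work of the five lemmas to be done. In our inequality the non-centered error may be random and correlated with the noise, so the raw Taylor remainder can be inserted directly.

### 2.3 Pathwise Descent Inequalities

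Identity (1) is familiar from inexact gradient methods; see, for example, Li et al. (2021). Analyses of clipped SGD separate centered noise from conditional bias inside a pathwise inequality (Nguyen et al., 2023). In zeroth-order optimization, Ye et al. (2025) view the estimator as a sketched gradient plus a remainder, and Peng et al. (2026, Appendix B.7) work directly with finite-difference errors for exact function values. Ye (2026, Lemma 1) keeps the remainder in a pathwise inequality for strongly convex stochastic problems with one direction and a normalized step. There it produces two error terms, while here it produces one.

The individual tools below are thus standard. Our contribution is to combine them so that most of the original argument becomes unnecessary.

## 3. Methodology

This section recalls the model and the algorithm of Chen et al. (2026a).

### 3.1 System Model

There are $M$ clients and one server. The parameter $\theta=[\theta_c;\theta_s]\in\mathbb R^{d_c+d_s}$ determines a client network $f_c$ and a server network $f_s$. A sample $\xi=(x,y)$ has activation $z=f_c(x;\theta_c)$ and loss $\ell(\theta;\xi)=\ell(f_s(z;\theta_s),y)$. If $\mathcal D_m$ is the data distribution of client $m$, the objectives are

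$$
\mathcal L_m(\theta)=\mathbb E_{\xi\sim\mathcal D_m}\ell(\theta;\xi),
\qquad
\mathcal L(\theta)=\frac1M\sum_{m=1}^M\mathcal L_m(\theta).
$$

The starting point $\theta^0$ is fixed, $\mathcal L^*=\inf\mathcal L$ is finite, and $\Delta_{\mathcal L}=\mathcal L(\theta^0)-\mathcal L^*$.

### 3.2 The HO-SFL Update

Fix a learning rate $\eta>0$ and a smoothing parameter $\mu>0$. Each round $t$ uses fresh randomness.

**Sampling.** A set $\mathcal S_t$ of $K$ clients is drawn uniformly, and each $m\in\mathcal S_t$ draws $\xi_m^t=(x_m^t,y_m^t)\sim\mathcal D_m$. The clients share independent directions $u_1^t,\dots,u_P^t\sim\mathcal N(0,I_{d_c})$, which are also independent of $\mathcal S_t$ and the data.

**Finite Differences.** The server returns the activation gradient $\lambda_m^t=\nabla_z\ell$, evaluated at $\theta^t$ and $\xi_m^t$. Client $m$ computes

$$
v_{m,p}^t=(\lambda_m^t)^\top\bigl(f_c(x_m^t;\theta_c^t+\mu u_p^t)-f_c(x_m^t;\theta_c^t)\bigr).
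$$

**Aggregation and Update.** With $\bar v_p^t=\frac1K\sum_{m\in\mathcal S_t}v_{m,p}^t$, the step is

$$
\theta^{t+1}=\theta^t-\eta h^t,
\qquad
h^t=\Bigl[\frac1{P\mu}\sum_{p=1}^P\bar v_p^tu_p^t\ ;\ \frac1K\sum_{m\in\mathcal S_t}\nabla_{\theta_s}\ell(\theta^t;\xi_m^t)\Bigr]. \tag{2}
$$

Clients replay any missed updates before participating, so all participants hold the same $\theta_c^t$.

## 4. Convergence Analysis

We state the assumptions, one proposition about the direction $h^t$, and the theorem. Appendix A contains both proofs in full. Throughout, $\mathbb E_t$ denotes expectation given the history before round $t$.

### 4.1 Assumptions

The hypotheses and constants are those of Chen et al. (2026a).

**Assumption 4.1 (Smoothness).** The gradient $\nabla\mathcal L$ is $\beta$-Lipschitz.

**Assumption 4.2 (Sampling Noise and Heterogeneity).** For every $\theta$ and $m$, with $\xi\sim\mathcal D_m$:

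1. $\mathbb E\,\nabla\ell(\theta;\xi)=\nabla\mathcal L_m(\theta)$;
2. $\mathbb E\|\nabla\ell(\theta;\xi)-\nabla\mathcal L_m(\theta)\|^2\le\sigma^2$;
3. $\|\nabla\mathcal L_m(\theta)-\nabla\mathcal L(\theta)\|^2\le\kappa^2$.

The theorem also involves a regularity constant for the twice differentiable network $f_c$. Taylor's theorem for the real function $s\mapsto(\lambda_m^t)^\top f_c(x_m^t;\theta_c^t+s\mu u_p^t)$, together with the chain rule, gives

$$
v_{m,p}^t=\mu\,\langle\nabla_{\theta_c}\ell(\theta^t;\xi_m^t),u_p^t\rangle
+\frac{\mu^2}{2}(\lambda_m^t)^\top\mathcal H_{m,p}^t[u_p^t,u_p^t], \tag{3}
$$

where $\mathcal H_{m,p}^t$ is the Hessian of $f_c(x_m^t;\cdot)$ at an intermediate point.

**Definition 4.3 (Regularity Bound).** $\Gamma$ is a constant such that, almost surely, $\|\lambda_m^t\|\le\Gamma$ and $\|\mathcal H_{m,p}^t\|_{\mathrm{op}}\le\Gamma$ for all $t<T$, $m\in\mathcal S_t$ and $p\le P$.

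Chen et al. define $\Gamma$ as a supremum over the run and use it as a deterministic constant, which Definition 4.3 makes explicit. Their $\Gamma$ also bounds the Jacobian of $f_c$; we do not need this. Finally, set

$$
C_1=2\Bigl(1+\frac{d_c+1}{P}\Bigr),
\qquad
\sigma_{ZO}^2=\frac{\mu^2\Gamma^4}{2}\,d_c(d_c+2)(d_c+4).
$$

### 4.2 Properties of the Update Direction

If the finite differences were exact directional derivatives, $h^t$ would be unbiased. We call the error of that ideal direction the *noise*, and the rest of $h^t$ the *remainder*.

**Proposition 4.4 (Noise and Remainder Decomposition).** *Under Assumption 4.2, and with $\Gamma$ as in Definition 4.3, one can write $h^t=\nabla\mathcal L(\theta^t)+n^t+r^t$ so that the following hold.*

**1. Remainder:**

$$
\mathbb E_t\|r^t\|^2\le\tfrac12\sigma_{ZO}^2. \tag{4}
$$

**2. Noise:**

$$
\mathbb E_t\,n^t=0,
\qquad
\mathbb E_t\|n^t\|^2\le\tfrac12C_1\bigl(\|\nabla\mathcal L(\theta^t)\|^2+\sigma^2+\kappa^2\bigr). \tag{5}
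$$

### 4.3 Main Convergence Result

Nothing else about the algorithm is needed for the theorem.

**Theorem 4.5 (Convergence Bound).** *Let Assumptions 4.1 and 4.2 hold, let $\Gamma$ be as in Definition 4.3, and let $0<\eta\le\frac1{2\beta C_1}$. Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2
\le\frac{4\Delta_{\mathcal L}}{\eta T}+2\eta\beta C_1(\sigma^2+\kappa^2)+\sigma_{ZO}^2. \tag{6}
$$

*In particular, with $\Omega_c=C_1(\sigma^2+\kappa^2)+\sigma_{ZO}^2$ and $\Omega_s=(\sigma^2+\kappa^2)/K$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2
\le\frac{4\Delta_{\mathcal L}}{\eta T}+2\eta\beta(\Omega_c+\Omega_s)+\frac{\mu^2\Gamma^4}{2}(d_c+3)^3. \tag{7}
$$

Inequality (7) is exactly the main theorem of Chen et al. (2026a). Inequality (6) omits its terms $2\eta\beta\Omega_s$ and $2\eta\beta\sigma_{ZO}^2$. Their rate follows from their choice of parameters.

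**Corollary 4.6 (Convergence Rate).** *In Theorem 4.5, let $P=\mathcal O(d_c)$, $\eta=\Theta\bigl(\sqrt{P/(Td_c)}\bigr)$ and $\mu=\mathcal O\bigl((PT)^{-1/4}d_c^{-5/4}\bigr)$. With $\Delta_{\mathcal L},\beta,\sigma,\kappa,\Gamma$ regarded as constants,*

$$
\min_{0\le t<T}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2=\mathcal O\Bigl(\sqrt{\frac{d_c}{PT}}\Bigr).
$$

*Proof.* The condition $P=\mathcal O(d_c)$, implicit in the original, gives $C_1=\mathcal O(d_c/P)$. The three terms of (6) are then $\mathcal O(1/(\eta T))$, $\mathcal O(\eta d_c/P)$ and $\mathcal O(\mu^2d_c^3)$. Each has the stated order. $\square$

*Remark 4.7.* Assumption 4.2 bounds the variance of the full gradient, with client and server coordinates taken together. An analysis that treats the two blocks separately spends this allowance twice, which is the source of $\Omega_s$.

## 5. Discussions

We compare the two proofs and record two consequences of the shorter one.

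**Comparison with the Original Proof.** The table lists the steps in Appendix A of Chen et al. (2026a) and what becomes of each.

| Original step | In this paper |
|---|---|
| Bias of one client's estimator, using a third Gaussian moment | Not needed |
| Bias of the aggregated estimator | Not needed |
| Server second moment, by cancelling cross-client terms | Not needed |
| Second moments of the local and aggregated client estimators (two lemmas) | Their moment calculations are done once, on the full update, giving (4) and (5) |
| Descent by blocks, Young's inequality for the bias, and recombination | One pathwise inequality, (10) |

**Dependent Clients.** The original server lemma treats the sampled clients as independent draws. Our proof uses only that, given the history, each client participates with probability $K/M$ and each participant's sample has law $\mathcal D_m$. The participants and their samples may otherwise be dependent, provided the Gaussian directions are independent of them.

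**Inexact Scalars.** Suppose each broadcast scalar $\bar v_p^t$ carries an arbitrary error of size at most $\delta$, for example from rounding. Then the error $e_p$ in (9) below satisfies

$$
e_p^2\le\tfrac12\mu^2\Gamma^4\|u_p\|^4+2\delta^2/\mu^2.
$$

Only (4) changes, and (6) holds with $\sigma_{ZO}^2$ replaced by $2\sigma_{ZO}^2+4d_c\delta^2/\mu^2$. This is consistent with the loss of accuracy that Chen et al. observed for both large and very small $\mu$.

## 6. Conclusion

The convergence bound of HO-SFL follows from two mean-square estimates and one completed square. Keeping the Taylor remainder random removes the bias analysis, and treating the update as one vector removes the server analysis. The result holds under the original hypotheses and is slightly stronger than the original bound.

## A. Proofs

### A.1 Notation

Fix a round $t$ and drop its index where no confusion arises. Write

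$$
G=\nabla\mathcal L(\theta^t),
\qquad
g=[g_c;g_s]=\frac1K\sum_{m\in\mathcal S_t}\nabla\ell(\theta^t;\xi_m^t).
$$

For $u\sim\mathcal N(0,I_{d_c})$, the density of $\|u\|$ is proportional to $s^{d_c-1}e^{-s^2/2}$. Integration by parts gives $\mathbb E\|u\|^{k+2}=(d_c+k)\,\mathbb E\|u\|^k$, and hence

$$
\mathbb E\|u\|^4=d_c(d_c+2),
\qquad
\mathbb E\|u\|^6=d_c(d_c+2)(d_c+4). \tag{8}
$$

### A.2 Proof of Proposition 4.4

Averaging (3) over $\mathcal S_t$ gives

$$
\bar v_p/\mu=u_p^\top g_c+e_p,
\qquad
|e_p|\le\tfrac12\mu\Gamma^2\|u_p\|^2. \tag{9}
$$

By (2), therefore, $h=Qg+r$, where

$$
W=\frac1P\sum_{p=1}^Pu_pu_p^\top,
\qquad
Q=\begin{pmatrix}W&0\\0&I_{d_s}\end{pmatrix},
\qquad
r=\Bigl[\frac1P\sum_{p=1}^Pe_pu_p\,;\,0\Bigr].
$$

Put $n=Qg-G$, so that $h=G+n+r$.

**Bounding the Remainder.** By convexity of $\|\cdot\|^2$, (9) and (8),

$$
\mathbb E_t\|r\|^2
\le\frac1P\sum_{p=1}^P\mathbb E_t\bigl[e_p^2\|u_p\|^2\bigr]
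\le\frac{\mu^2\Gamma^4}{4}\,\mathbb E\|u\|^6
=\frac12\sigma_{ZO}^2.
$$

**Bounding the Noise.** The matrix $\mathbb E[(uu^\top)^2]$ is invariant under orthogonal conjugation and has trace $\mathbb E\|u\|^4$, so it equals $(d_c+2)I$. The $P(P-1)$ mixed products in $W^2$ each have mean $I$. Thus

$$
\mathbb E[W^2]=\frac{P(d_c+2)+P(P-1)}{P^2}\,I=\frac{C_1}{2}I,
\qquad
\mathbb E[Q^2]\preceq\frac{C_1}{2}I,
\qquad
\mathbb E\,Q=I.
$$

Each client participates with probability $K/M$, so $\mathbb E_t\,g=G$. Since $Q$ is independent of $g$ and the history, $\mathbb E_t\,n=0$ and

$$
\begin{aligned}
\mathbb E_t\|n\|^2\le\mathbb E_t\|Qg\|^2
\le\frac{C_1}{2}\,\mathbb E_t\|g\|^2
&\overset{(a)}{\le}\frac{C_1}{2}\cdot\frac1M\sum_{m=1}^M\mathbb E_{\xi\sim\mathcal D_m}\|\nabla\ell(\theta^t;\xi)\|^2\\
&\overset{(b)}{\le}\frac{C_1}{2}\bigl(\|G\|^2+\sigma^2+\kappa^2\bigr).
\end{aligned}
$$

Here $(a)$ is convexity of $\|\cdot\|^2$. Step $(b)$ applies $\mathbb E\|X\|^2=\|\mathbb EX\|^2+\mathbb E\|X-\mathbb EX\|^2$ and Assumption 4.2, first over $\xi$ and then over a uniform $m$. $\square$

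### A.3 Proof of Theorem 4.5

Since $2\eta\beta\le1/C_1\le1$,

$$
\eta\beta\|h\|^2\le2\eta\beta\bigl(\|G+r\|^2+\|n\|^2\bigr)\le\|G+r\|^2+2\eta\beta\|n\|^2.
$$

Smoothness, this inequality and identity (1) give, for every realization,

$$
\begin{aligned}
\frac2\eta\bigl(\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)\bigr)
&\le-2\langle G,h\rangle+\eta\beta\|h\|^2\\
&\le-\|G\|^2+\|r\|^2-2\langle G,n\rangle+2\eta\beta\|n\|^2.
\end{aligned} \tag{10}
$$

Apply $\mathbb E_t$. By Proposition 4.4 and $\eta\beta C_1\le\frac12$,

$$
\frac2\eta\bigl(\mathbb E_t\,\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)\bigr)
\le-\frac12\|\nabla\mathcal L(\theta^t)\|^2+\eta\beta C_1(\sigma^2+\kappa^2)+\frac12\sigma_{ZO}^2.
$$

As $\mathcal L\ge\mathcal L^*$, this shows inductively that every $\mathcal L(\theta^t)$ is integrable. Take total expectations and sum over $t<T$. The left side telescopes to at least $-2\Delta_{\mathcal L}/\eta$. Rearranging and multiplying by $2/T$ gives (6).

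Finally, (7) follows from (6), because $C_1(\sigma^2+\kappa^2)\le\Omega_c+\Omega_s$ and $d_c(d_c+2)(d_c+4)\le(d_c+2)^3\le(d_c+3)^3$. $\square$
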